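# Best approximation of finite partially exchangeable random partitions

Claude

*Autonomous unpublished manuscript*

**Summary.** By a theorem of Pitman, a partially exchangeable random partition of the positive integers is a mixture of residual allocation schemes. We find the error of this representation when the partition is defined only on $\{1,\ldots,n\}$ and is observed on $\{1,\ldots,m\}$. If the class sizes in order of appearance are fixed, we identify exactly a mixture that is nearest in relative entropy. It is a single scheme, the same for every $m$. Over all partially exchangeable partitions, the largest error in relative entropy is

$$\Big(1+O\Big(\frac{\log n}{n}\Big)\Big)\,\frac12\sum_{j=1}^{m-2}\frac{(m-j)(m-j-1)}{(n-j)(n-j-1)},$$

uniformly for $3\le m\le n$. Partitions into pairs attain this to the same accuracy. If $m\sim cn^{2/3}$, the worst-case Hellinger affinity tends to $e^{-c^3/12}$. For fixed class sizes and $m=o(n)$, we give an explicit necessary and sufficient condition for the error in total variation to vanish. Pitman's theorem is recovered as $n\to\infty$.

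*Mathematics Subject Classification:* 60G09, 60C05, 94A17

## 1 Introduction

Let $[n]=\{1,\ldots,n\}$. List the classes of a partition of $[n]$ in *order of appearance*, that is, by increasing least elements. Their sizes form a composition $\mathbf n=(n_1,\ldots,n_k)$ of $n$, called the *shape* of the partition. A random partition $\Pi_n$ of $[n]$ is *partially exchangeable* (PE) if partitions of the same shape are equally likely. Write $\Pi_m$ for its restriction to $[m]$. A random partition of $\mathbb N$ is PE if its restriction to each $[n]$ is PE. Every exchangeable partition, in the sense of Kingman [12] and Aldous [1], is PE.

Given $w=(w_i)\in[0,1]^{\mathbb N}$, the *residual allocation scheme* builds a partition of $\mathbb N$ class by class. The $i$th class takes the least integer not yet used, and takes each other unused integer independently with probability $w_i$. The restriction to $[m]$ equals a given partition $\pi$ of shape $(m_1,\ldots,m_l)$ with probability

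$$Q_w(\pi)=\prod_{i=1}^{l} w_i^{m_i-1}(1-w_i)^{m_{i+1}+\cdots+m_l}.\tag{1}$$

Equivalently, each successive integer joins the $i$th existing class with probability $P_i=w_i\prod_{j<i}(1-w_j)$, and otherwise opens a new class. The main theorem of Pitman [14, Theorem 6 and Sect. 5] says that a partition of $\mathbb N$ is PE if and only if it is a mixture of these schemes. The $P_i$ are then the limiting frequencies of the classes.

This theorem needs the partition to be defined on all of $\mathbb N$. It fails, for instance, for a uniform partition of $[4]$ into two pairs. For exchangeable sequences, the corresponding failure of de Finetti's theorem is controlled by comparing sampling with and without replacement [2, 16]. That comparison is poorly suited to partitions. The class labels of a PE partition do not form an exchangeable sequence. Even in the exchangeable case the empirical frequencies $n_i/n$ can be a bad choice: applied to the partition into singletons, they produce spurious pairs once $m$ is of order $\sqrt n$.

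We answer three questions about the restriction to $[m]$ of a PE partition of $[n]$.

**Question 1** *When the shape is fixed, which mixture of residual allocation schemes is the best approximation?*

**Question 2** *How large can the error of best approximation be, for given $m$ and $n$?*

**Question 3** *For which shapes does the error tend to zero, when $m=o(n)$?*

The answers are stated in Sect. 2. Section 3 finds the best approximation and an exact formula for its error. Section 4 maximizes this formula over shapes, and deduces Pitman's theorem. Section 5 treats Hellinger affinity and total variation.

## 2 Results

For probability distributions $P,Q$ on a finite set, put

$$D(P\|Q)=\sum P\log\frac PQ,\qquad B(P,Q)=\sum\sqrt{PQ},\qquad \|P-Q\|=\frac12\sum|P-Q|.$$

Logarithms are natural. These are the relative entropy, the Hellinger affinity and the total variation distance. They satisfy the standard inequalities

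$$B\ge e^{-D/2},\qquad 1-B\le\|P-Q\|\le\sqrt{1-B^2}.\tag{2}$$

Let $\mathcal R_m$ be the set of mixtures $\int Q_w\,\mu(dw)$, regarded as laws on partitions of $[m]$. By Pitman's theorem these are exactly the laws with a PE extension to $\mathbb N$. The proofs below do not use this fact.

**Definition 4** *For a composition $\mathbf n=(n_1,\ldots,n_k)$ of $n$, let $\Lambda_i=n_i+\cdots+n_k$, with $\Lambda_{k+1}=0$. The* **fitted fractions** *are*

$$\hat w_i=\frac{n_i-1}{\Lambda_i-1}\quad(i<k),\qquad \hat w_i=1\quad(i\ge k).\tag{3}$$

*For $m\le n$, write $\hat Q_{\mathbf n}=Q_{\hat w}\in\mathcal R_m$. Let $U_{\mathbf n}$ be the law of the restriction to $[m]$ of a uniformly distributed partition of shape $\mathbf n$.*

If $\Pi_n$ is PE with random shape $\mathbf N$, then $\Pi_m$ has law $E\,U_{\mathbf N}$. For $3\le m\le n$, define

$$V(m,n)=\frac12\sum_{j=1}^{m-2}\frac{(m-j)(m-j-1)}{(n-j)(n-j-1)}.\tag{4}$$

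The main result is the following finite form of Pitman's representation.

**Theorem 5** *Let $3\le m\le n$.*

(i) *For every composition $\mathbf n$ of $n$,*

$$\min_{Q\in\mathcal R_m}D(U_{\mathbf n}\|Q)=D(U_{\mathbf n}\|\hat Q_{\mathbf n}).$$

(ii) *Let $\Pi_n$ be any PE partition of $[n]$, with shape $\mathbf N$, and let $P$ be the law of $\Pi_m$. Then*

$$D(P\,\|\,E\hat Q_{\mathbf N})\le\Big(1+\frac{9\log n}{n}\Big)V(m,n).$$

(iii) *Let $\mathbf n=(2,\ldots,2)$ if $n$ is even, and $\mathbf n=(2,\ldots,2,1)$ if $n$ is odd. Then for every $Q\in\mathcal R_m$,*

$$D(U_{\mathbf n}\|Q)\ge\Big(1-\frac{6\log n}{n}\Big)V(m,n).$$

Part (i) answers Question 1, and the minimum is evaluated in Proposition 12. To answer Question 2, put

$$D^*(m,n)=\sup_P\inf_{Q\in\mathcal R_m}D(P\|Q),\qquad B^*(m,n)=\inf_P\sup_{Q\in\mathcal R_m}B(P,Q),$$

where $P$ ranges over the laws of restrictions to $[m]$ of PE partitions of $[n]$.

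**Corollary 6** *For all $3\le m\le n$,*

$$\Big|\frac{D^*(m,n)}{V(m,n)}-1\Big|\le\frac{9\log n}{n}.$$

*In particular, as $n\to\infty$,*

$$D^*(m,n)\sim\binom m3\frac1{n^2}\qquad\text{if } 3\le m=o(n),$$

$$\frac{D^*(m,n)}{n}\to\alpha-\frac{\alpha^2}{2}+(1-\alpha)\log(1-\alpha)\qquad\text{if } \frac mn\to\alpha\in(0,1].$$

The representation therefore breaks down when $m$ is of order $n^{2/3}$. The next theorem gives the exact profile of this transition in Hellinger affinity.

**Theorem 7** *For $3\le m\le n/6$,*

$$\Big(1-\frac{6m}{n}\Big)\binom m3\frac1{n^2}\le-2\log B^*(m,n)\le D^*(m,n).$$

*If $n\to\infty$ with $3\le m\le n$ and $m/n^{2/3}\to c\in[0,\infty]$, then $B^*(m,n)\to e^{-c^3/12}$.*

A particular shape may do much better than the worst case. Let $(x)_s=x(x-1)\cdots(x-s+1)$. For integers $0\le r\le N$ and $s\ge1$, put

$$\rho_s(r,N)=\frac{(r)_s}{(N)_s}\quad\text{if } r\ge s,\qquad \rho_s(r,N)=0\quad\text{otherwise}.$$

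Given $\mathbf n$, let $I=\{i<k:n_i\ge2\}$. Let $\nu_i$ be the least element of the $i$th class of a uniform partition of shape $\mathbf n$. Define

$$S=\sum_{i\in I}E\rho_2\big((m-\nu_i)^+,\,n-\nu_i\big),\qquad \Gamma=\sum_{i\in I}\bigg[\Big(1-\frac{n-m}{n}\prod_{j\le i}\frac{\Lambda_j}{\Lambda_j-1}\Big)^{+}\bigg]^2.\tag{5}$$

**Theorem 8** *For every composition $\mathbf n$ of $n$ and every $1\le m\le n/2$,*

$$S/4\le\min_{Q\in\mathcal R_m}D(U_{\mathbf n}\|Q)\le 2S,\tag{6}$$

$$e^{-2\Gamma-260m/n}\le\sup_{Q\in\mathcal R_m}B(U_{\mathbf n},Q)\le\Big(e^{-\Gamma/80}+2\sqrt{m/n}\Big)^{1/4}.\tag{7}$$

*Hence, along any sequence of shapes and sample sizes with $m/n\to0$, the total variation distance from $U_{\mathbf n}$ to $\mathcal R_m$ tends to $0$ if and only if $\Gamma\to0$. It tends to $1$ if and only if $\Gamma\to\infty$.*

This answers Question 3. By convexity, (6) also bounds the left side of Theorem 5(ii) by $2(m/n)^2EK_m$ when $m\le n/2$, where $K_m$ is the number of classes of $\Pi_m$.

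Later work on Pitman's theorem includes Gnedin's extension to constrained partitions [3], the ergodic theorem of Pitman and Yakubovich [15], and Kerov's identification of the Martin boundary, described in [4, Sect. 2]. These concern infinite partitions. Gnedin [4] studies the polytopes of laws of finite partitions under several symmetries. We know of no published estimate of the distance from a finite PE law to $\mathcal R_m$.

The closest quantitative results in the literature concern sequences. Diaconis and Freedman [2] obtained total variation errors of order $m^2/n$ in general, and $km/n$ for $k$ colours. Stam [16] bounded the relative entropy between sampling with and without replacement by

$$\frac{(k-1)m(m-1)}{2(n-1)(n-m+1)}.$$

See [9, 11] for refinements and [7] for $\chi^2$ bounds. When the classes of an exchangeable partition are used as colours and $k$ is of order $n$, the bounds of [2] and [16] are small only for $m=o(\sqrt n)$.

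Two limits of our results should be noted. First, we do not determine the best constant in total variation. Second, $E\hat Q_{\mathbf N}$ need not be exchangeable when $\Pi_n$ is, so the upper bounds concern Pitman's representation and not Kingman's. For even $n$, the lower bounds in Theorems 5 and 7 apply to both, since the uniform partition into pairs is exchangeable.

## 3 Uniform partitions of a given shape

Fix $\mathbf n=(n_1,\ldots,n_k)$ and $1\le m\le n$. Abbreviate $U=U_{\mathbf n}$, $\hat Q=\hat Q_{\mathbf n}$, and

$$\varepsilon=m/n,\qquad N_i=\Lambda_i-1,\qquad b_i=n_i-1.$$

Thus $N_i-b_i=\Lambda_{i+1}$, and $i\in I$ exactly when $0<b_i<N_i$. Let $\Pi_n=\{\mathcal A_1,\ldots,\mathcal A_k\}$ be uniform of shape $\mathbf n$. Unless stated otherwise, $E$ refers to this partition. Put $\mathcal F_i=\sigma(\mathcal A_1,\ldots,\mathcal A_i)$ and $\mathcal C_i=\mathcal A_i\cup\cdots\cup\mathcal A_k$.

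As in [14, Construction 13], given $\mathcal F_{i-1}$, the class $\mathcal A_i$ consists of $\nu_i=\min\mathcal C_i$ and a uniform subset of size $b_i$ of the $N_i$ other elements of $\mathcal C_i$. Define

$$L_i=\#(\mathcal C_i\cap[m]),\qquad r_i=(L_i-1)^+,\qquad J_i=\big(\#(\mathcal A_i\cap[m])-1\big)^+.$$

Then $L_1=m$, $L_{i+1}=r_i-J_i$ and $L_{k+1}=0$. Exactly $r_i$ elements of $\mathcal C_i\setminus\{\nu_i\}$ lie in $[m]$. Given $\mathcal F_{i-1}$, the indicators that they belong to $\mathcal A_i$ are $r_i$ draws without replacement from an urn of $N_i$ balls, of which $b_i$ are marked. Therefore, with $0^0=1$,

$$U(\Pi_m)=\prod_{i=1}^k\frac{(b_i)_{J_i}(N_i-b_i)_{r_i-J_i}}{(N_i)_{r_i}},\qquad Q_w(\Pi_m)=\prod_{i=1}^k w_i^{J_i}(1-w_i)^{r_i-J_i}.\tag{8}$$

If $\hat w_i=0$ then $J_i=0$, and if $\hat w_i=1$ then $J_i=r_i$. So $\hat Q(\Pi_m)>0$. Write

$$Z=\frac{U(\Pi_m)}{\hat Q(\Pi_m)}=\prod_{i=1}^kZ_i,$$

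where $Z_i$ is the ratio of the $i$th factors in (8), with $w=\hat w$. Note that $Z_i=1$ for $i\notin I$.

**Lemma 9** *For $Q\in\mathcal R_m$, the ratio $R=Q(\Pi_m)/\hat Q(\Pi_m)$ satisfies $ER\le1$. Consequently $D(U\|Q)\ge D(U\|\hat Q)$.*

*Proof.* By linearity it suffices to bound $ER$ for $Q=Q_w$. Then (8) writes $R$ as a product of $\mathcal F_i$-measurable factors $R_i$. If $r_i=0$ then $R_i=1$.

Otherwise, give each marked ball of the $i$th urn the value $w_i/\hat w_i$, and each unmarked ball the value $(1-w_i)/(1-\hat w_i)$. The average value in the urn is

$$w_i1(b_i>0)+(1-w_i)1(b_i<N_i)\le1,$$

and $R_i$ is the product of the $r_i$ values drawn. Maclaurin's inequality [8, Theorem 52] states that, for nonnegative $z_1,\ldots,z_N$, the average of $\prod_{j\in F}z_j$ over subsets $F$ of size $r$ is at most $(N^{-1}\sum z_j)^r$. Hence $E(R_i\mid\mathcal F_{i-1})\le1$, and so $ER\le1$.

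For general $Q\in\mathcal R_m$, Jensen's inequality now gives

$$D(U\|Q)-D(U\|\hat Q)=-E\log R\ge-\log ER\ge0.\qquad\square$$

The condition $ER\le1$ is the familiar optimality criterion for mixture likelihoods [13] and reverse information projections [5]. That the projection of an underdispersed law can be a single member of an exponential family is studied in [6]. What makes the criterion usable here is the factorization (8).

To compute the error, put $y_{i,s}=E\rho_s(r_i,N_i)$ for $1\le i\le k$, and $y_{0,s}=\rho_s(m,n)$.

**Lemma 10** *For $1\le i\le k$ and $s\ge1$:*

(i) $E\rho_s(J_i,b_i)=y_{i,s}1(b_i\ge s)$ *and* $E\rho_s(L_{i+1},\Lambda_{i+1})=y_{i,s}1(\Lambda_{i+1}\ge s)$;

(ii) $y_{i,s}\le E\rho_s(L_i,\Lambda_i)\le y_{i-1,s}\le\rho_s(m,n)$;

(iii) $y_{i,s}=1(N_i\ge s)\,E\rho_s((m-\nu_i)^+,n-\nu_i)$, *and* $y_{i,s+1}\le\varepsilon y_{i,s}$.

*Proof.* If $J$ counts the marked balls in $r$ draws from $N$ balls with $b\ge s$ marked, then $E(J)_s=(r)_s(b)_s/(N)_s$. Applying this to the marked and to the unmarked balls gives (i).

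Part (ii) follows from (i) and the inequality $\rho_s(L-1,\Lambda-1)\le\rho_s(L,\Lambda)$ for $1\le L\le\Lambda$.

For (iii), fix a set $C\subseteq[n]$ of size $\Lambda_i$ with least element $t$. A partition of shape $\mathbf n$ with $\mathcal C_i=C$ consists of a partition of $C$ of shape $(n_i,\ldots,n_k)$, and a partition of $[n]\setminus C$ of shape $(n_1,\ldots,n_{i-1})$ whose classes all meet $[t-1]$. The number of these depends on $C$ only through $t$. So, given $\nu_i=t$, the set $\mathcal C_i\setminus\{t\}$ is a uniform subset of $\{t+1,\ldots,n\}$ of size $N_i$.

Since $r_i$ counts its elements in $[m]$, the moment formula gives the first assertion. The second follows from $\rho_{s+1}(r,N)\le(r/N)\rho_s(r,N)$ and $(m-t)^+\le\varepsilon(n-t)$. $\square$

For integers $N\ge s\ge2$, define

$$a_s(N)=\int_0^1\frac{(N)_s}{(N-u)_{s-1}}\,du,\qquad e_s(N)=N-a_s(N).$$

Set $a_s(N)=e_s(N)=0$ for $0\le N<s$. For $0\le b\le N$, put

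$$\delta_s(N,b)=a_s(N)-a_s(b)-a_s(N-b).$$

**Lemma 11** (i) *We have $0\le e_s\le s-1$, and $e_s$ is nonincreasing on $\{s,s+1,\ldots\}$.*

(ii) $0\le\delta_s(N,b)\le2(s-1)$.

(iii) *If $0<b<N$, then*

$$\frac12\le\delta_2(N,b)\le\delta_2(N,1),\qquad 1\le\delta_2(N,1)\le1+\frac1{N(N-1)}.$$

*Proof.* (i) As $u$ runs from $0$ to $1$, the integrand increases from $N-s+1$ to $N$. This gives the bounds. For $N\ge s+1$,

$$\frac{(N)_s}{(N-u)_{s-1}}-\frac{(N-1)_s}{(N-1-u)_{s-1}}=\frac{(N-1)_{s-1}(N-su)}{(N-u)_s}.$$

On the right, the numerator is affine in $u$, the denominator is positive and convex on $[0,1]$, and the two agree at $u=0$ and $u=1$. So the ratio is at least $1$, and $a_s(N)-a_s(N-1)\ge1$.

(ii) The upper bound follows from $x-s+1\le a_s(x)\le x$, which holds for all integers $x\ge0$. If $N-b\ge s$, then (i) gives $a_s(N)-a_s(N-b)\ge b\ge a_s(b)$. The case $b\ge s$ is symmetric. In the remaining case $\delta_s(N,b)=a_s(N)\ge0$.

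(iii) For $N\ge2$ we have $a_2(N)=N(N-1)\log\frac N{N-1}$. Hence, for all $N\ge1$,

$$g(N):=N-a_2(N)=\sum_{j\ge0}\frac{N^{-j}}{(j+1)(j+2)}.$$

The function $g$ is decreasing and convex, with $g(1)=1$ and $g\ge1/2$. As $\delta_2(N,b)=g(b)+g(N-b)-g(N)$, the first three inequalities follow.

For the last, note that $(N-1)^{-j}-N^{-j}\le2/(N(N-1))$ for $j\ge1$. This is clear for $N=2$. For $N\ge3$ it follows from the mean value theorem and $j2^{1-j}\le1$. Summing over $j$ gives $g(N-1)-g(N)\le1/(N(N-1))$. $\square$

**Proposition 12** *For every $\mathbf n$ and $1\le m\le n$,*

$$\min_{Q\in\mathcal R_m}D(U\|Q)=D(U\|\hat Q)=\sum_{i=1}^k\sum_{s\ge2}\frac{y_{i,s}\,\delta_s(N_i,b_i)}{s(s-1)}.\tag{9}$$

*Proof.* The first equality is Lemma 9. Let $\ell(r,N)=\log(N^r/(N)_r)$ for $0\le r\le N$. By (8),

$$\log Z_i=\ell(r_i,N_i)-\ell(J_i,b_i)-\ell(L_{i+1},\Lambda_{i+1}).\tag{10}$$

The function $\ell(\cdot,N)$ vanishes at $0$ and $1$. For $0\le r\le N-2$, its second forward difference at $r$ is $\int_0^1(N-u-r)^{-1}du$. The $j$th forward difference of $r\mapsto(x-r)^{-1}$ at $0$ is $j!/(x)_{j+1}$. Newton's interpolation formula therefore gives

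$$\ell(r,N)=\sum_{s=2}^r\binom rs\int_0^1\frac{(s-2)!}{(N-u)_{s-1}}\,du=\sum_{s\ge2}\frac{\rho_s(r,N)\,a_s(N)}{s(s-1)}.$$

Substitute this in (10), take expectations by Lemma 10(i), and sum over $i$. $\square$

## 4 Proof of Theorem 5

Part (i) is Lemma 9. For the other parts we show that, whatever the shape, $V(m,n)$ has an expansion in the same quantities $y_{i,s}$ as (9). The two expansions can then be compared term by term.

**Lemma 13** *For $3\le m\le n$ and every composition $\mathbf n$ of $n$,*

$$V(m,n)=\sum_{i=1}^k\bigg[\frac{y_{i,2}}2+\sum_{s\ge3}\frac{y_{i,s}}{s(s-1)}\big(N_i-\Lambda_{i+1}1(\Lambda_{i+1}\ge s)\big)\bigg].\tag{11}$$

*Moreover $V(m,n)\ge n\rho_3(m,n)/6$.*

*Proof.* For $0\le L\le\Lambda$, put

$$v(L,\Lambda)=\Lambda\sum_{s\ge3}\frac{\rho_s(L,\Lambda)}{s(s-1)}.$$

Let $\Lambda\ge1$, $r=(L-1)^+$ and $N=\Lambda-1$. For $s\ge2$,

$$\Lambda\rho_{s+1}(L,\Lambda)=(r+1)\rho_s(r,N)=(s+1)\rho_s(r,N)+(N-s)\rho_{s+1}(r,N).\tag{12}$$

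Dividing by $s(s+1)$ and summing over $s\ge2$ gives

$$v(L,\Lambda)=\tfrac12\rho_2(r,N)+v(r,N).\tag{13}$$

Iterating (13) from $(m,n)$ shows that $v(m,n)=V(m,n)$. The term $s=3$ of $v(m,n)$ gives the stated inequality.

By (13) and Lemma 10(i), the $i$th bracket in (11) equals $Ev(L_i,\Lambda_i)-Ev(L_{i+1},\Lambda_{i+1})$. These differences sum to $v(m,n)$. $\square$

Subtracting (11) from (9) gives

$$D(U\|\hat Q)-V(m,n)=\frac12\sum_{i:N_i\ge2}y_{i,2}\big(\delta_2(N_i,b_i)-1\big)+\sum_{s=3}^m\ \sum_{i:N_i\ge s}\frac{y_{i,s}\,\beta_{i,s}}{s(s-1)},\tag{14}$$

where

$$\beta_{i,s}=e_s(\Lambda_{i+1})-e_s(N_i)-a_s(b_i).$$

Write $\rho=\rho_3(m,n)$. By Lemma 10(ii), $y_{i,s}\le\rho$ for all $s\ge3$.

*Proof of (ii).* Since $\rho_2(r,N)=0$ unless $r\ge2$, the first equality in (12) and Lemma 10(ii) give

$$3y_{i,2}\le\Lambda_iE\rho_3(L_i,\Lambda_i)\le(N_i+1)\rho.$$

The $N_i$ are distinct. So by Lemma 11(iii), and because $\delta_2(N,b)=0$ for $b\in\{0,N\}$, the first term on the right of (14) is at most

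$$\frac\rho6\sum_{N=2}^{n-1}\frac{N+1}{N(N-1)}\le\frac\rho2\sum_{N=2}^{n-1}\frac1N\le\frac\rho2\log n.$$

Now fix $s\ge3$. If $\Lambda_{i+1}<s$, then $\beta_{i,s}\le0$. If $\Lambda_{i+1}\ge s$, then Lemma 11(i) gives

$$\beta_{i,s}\le e_s(\Lambda_{i+1})-e_s(\Lambda_i).$$

These upper bounds are nonnegative, and their sum over the $i$ with $\Lambda_{i+1}\ge s$ telescopes to at most $s-1$. Hence the second term in (14) is at most $\rho\sum_{s=3}^m1/s\le\rho\log n$. By Lemma 13, for every shape,

$$D(U_{\mathbf n}\|\hat Q_{\mathbf n})\le V(m,n)+\frac32\rho\log n\le\Big(1+\frac{9\log n}n\Big)V(m,n).$$

For a random shape, joint convexity of relative entropy gives $D(EU_{\mathbf N}\|E\hat Q_{\mathbf N})\le E\,D(U_{\mathbf N}\|\hat Q_{\mathbf N})$. This proves (ii).

*Proof of (iii).* For the stated shape, every $i$ with $N_i\ge2$ has $b_i=1$ and $\Lambda_{i+1}=N_i-1$. The first term in (14) is nonnegative by Lemma 11(iii).

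For $s\ge3$ we have $\beta_{i,s}=e_s(N_i-1)-e_s(N_i)$. This is nonnegative when $N_i>s$. It is at least $-(s-1)$ when $N_i=s$, which happens for at most one $i$. Thus

$$D(U\|\hat Q)\ge V(m,n)-\rho\log n\ge\Big(1-\frac{6\log n}n\Big)V(m,n),$$

and part (i) extends this to every $Q\in\mathcal R_m$. $\square$

*Proof of Corollary 6.* The first assertion combines (ii) and (iii). For $m<n$, formula (4) gives

$$\binom m3n^{-2}\le V(m,n)\le\binom m3(n-m)^{-2},$$

which settles the case $m=o(n)$. If $m/n\to\alpha$, bounded convergence gives

$$\frac{V(m,n)}n\to\frac12\int_0^\alpha\Big(\frac{\alpha-t}{1-t}\Big)^2dt=\alpha-\frac{\alpha^2}2+(1-\alpha)\log(1-\alpha).\qquad\square$$

To recover Pitman's theorem, let $\Pi$ be a PE partition of $\mathbb N$. Let $\mu_n$ be the law of the fitted fractions of $\Pi_n$, and let $\mu$ be a subsequential limit of $(\mu_n)$ on the compact space $[0,1]^{\mathbb N}$. The function $w\mapsto Q_w(\pi)$ is continuous, and $V(m,n)\to0$ for fixed $m$. So Theorem 5(ii) and (2) show that $\Pi_m$ has law $\int Q_w\,\mu(dw)$ for every $m$.

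The law of a scheme depends on $w$ only through $(P_i)$, and the $P_i$ are its class frequencies by the law of large numbers. This identifies the conditional law of $\Pi$ given its frequencies. The converse implication is immediate from (1).

## 5 Hellinger affinity and total variation

We keep the notation of Sect. 3. For $Q\in\mathcal R_m$ and $R$ as in Lemma 9, we have $R/Z=Q(\Pi_m)/U(\Pi_m)$. Hence

$$B(U,Q)=E\big[(R/Z)^{1/2}\big],\qquad E(R/Z)\le1,\qquad ER\le1.\tag{15}$$

These relations reduce bounds for all mixtures $Q$ to bounds for the single law $\hat Q$.

*Proof of Theorem 7.* The upper bound follows from (2). For the lower bound, take the shape in Theorem 5(iii). By (15) and the Cauchy–Schwarz inequality, every $Q\in\mathcal R_m$ satisfies

$$B(U,Q)^2\le EZ^{-1}\le\hat Q(\text{every class has at most two elements}).\tag{16}$$

The variables $L_i,r_i,J_i$ are functions of $\Pi_m$, and we now consider them under $\hat Q$. Given $J_1,\ldots,J_{i-1}$, the variable $J_i$ is then binomial $(r_i,\hat w_i)$. For $i\le m\le n/6$ we have $\hat w_i=1/(n-2i+1)\in[1/n,2/n]$. Put

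$$\theta=\frac{1-6\varepsilon}{n^2},\qquad M_i=\exp\Big(-\theta\binom{L_{i+1}}3\Big)\,1(J_1\le1,\ldots,J_i\le1).$$

We claim that $M_0,\ldots,M_m$ is a supermartingale. A step with $r_i\le1$ leaves it unchanged. Suppose $r_i=r\ge2$. Let $p_j$ be the conditional probability that $J_i=j$, and let $x=\theta\binom r2\in[0,1]$. Since $\binom{r+1}3-\binom r3=\binom r2$ and $\binom r3-\binom{r-1}3\le\binom r2$, it suffices to show that $p_0+p_1e^x\le e^{-x}$.

We have $p_1\le2\varepsilon$ and $p_2\ge(1-2\varepsilon)\binom r2n^{-2}$. Therefore

$$p_0+p_1e^x\le1-p_2+2xp_1\le1-(1-6\varepsilon)\binom r2n^{-2}=1-x\le e^{-x}.$$

This proves the claim. As $L_{m+1}=0$, the right side of (16) is the mean of $M_m$ under $\hat Q$. It is thus at most $M_0=\exp(-\theta\binom m3)$, which is the required bound.

For $c<\infty$ the limit now follows from Corollary 6. For $c=\infty$, note that $B^*(m,n)$ is nonincreasing in $m$, because restriction cannot decrease affinity. Then apply the lower bound with $\min(m,\lfloor n/12\rfloor)$ in place of $m$. $\square$

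For a general shape, put

$$\xi_i=\rho_2(r_i,N_i),\qquad \Xi=\sum_{i\in I}\xi_i.$$

By Lemma 10(iii), $E\Xi=S$. The next two lemmas bound the affinity in terms of $\Xi$, and compare $\Xi$ with the constant $\Gamma$.

**Lemma 14** *For every $Q\in\mathcal R_m$, $\ B(U,Q)^4\le Ee^{-\Xi/80}$.*

*Proof.* Consider first an urn of $N$ balls with $b$ marked, where $0<b<N$, and let $2\le r\le N$. Let $E'$ and $E''$ refer to $r$ draws without and with replacement. Let $h$ be the affinity between the two laws of the sequence of marks.

Put $p=b/N$ and $\sigma^2=p(1-p)$. Let $\zeta_t$ be the indicator that draw $t$ is marked, minus $p$, and let $T=\sum_{t<t'}\zeta_t\zeta_{t'}$. Then

$$E''T=0,\qquad E''T^2=\binom r2\sigma^4,\qquad E'T=-\binom r2\frac{\sigma^2}{N-1}.$$

The $N$ centred values in the urn have sum $0$ and sum of squares $N\sigma^2$. Their sum of fourth powers is $\kappa N^2\sigma^4$ for some $\kappa\in[0,1]$. Hence, whenever there are enough draws,

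$$E'\zeta_1^2\zeta_2^2=\frac{(1-\kappa)N^2\sigma^4}{(N)_2},\quad E'\zeta_1^2\zeta_2\zeta_3=\frac{(2\kappa-1)N^2\sigma^4}{(N)_3},\quad E'\zeta_1\zeta_2\zeta_3\zeta_4=\frac{3(1-2\kappa)N^2\sigma^4}{(N)_4}.$$

In $E'T^2/\binom r2$ these moments have coefficients $1$, $2(r-2)$ and $\binom{r-2}2$. So

$$E'T^2\le\binom r2\sigma^4\,\frac N{N-1}\Big(1+2+\frac32\Big)\le9\binom r2\sigma^4.$$

The Cauchy–Schwarz inequality gives $(E'T-E''T)^2\le4(1-h)(E'T^2+E''T^2)$. It follows that

$$1-h\ge\frac{r(r-1)}{80(N-1)^2}\ge\frac{\rho_2(r,N)}{80}.$$

This bound is trivial for $r\le1$.

Now let $h_i=E(Z_i^{-1/2}\mid\mathcal F_{i-1})$. For $i\in I$ this is the affinity just considered, so $0<h_i\le e^{-\xi_i/80}$. For $i\notin I$ it equals $1$. As in the theory of Hellinger processes [10], successive conditioning gives $E[Z^{-1/2}/\prod h_i]=1$. By Cauchy–Schwarz,

$$(EZ^{-1/4})^2\le E\prod_ih_i\le Ee^{-\Xi/80}.$$

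Finally, $(R/Z)^{1/2}=R^{1/8}(R/Z)^{3/8}(Z^{-1/4})^{1/2}$. So Hölder's inequality and (15) give $B(U,Q)\le(EZ^{-1/4})^{1/2}$. $\square$

**Lemma 15** *If $\varepsilon\le1/2$, then $E(\sqrt\Xi-\sqrt\Gamma)^2\le130\,\varepsilon$.*

*Proof.* We may assume $k\ge2$. For $0\le i<k$, put

$$c_i=\prod_{j\le i}\frac{\Lambda_j}{N_j},\qquad \varepsilon_i=\big(1-(1-\varepsilon)c_i\big)^+,$$

so that $\Gamma=\sum_{i\in I}\varepsilon_i^2$. For $1\le i<k$, put $u_i=r_i/N_i$ and $\Delta_i=E(u_i-\varepsilon_i)^2$. By Lemma 10(ii), $Eu_i\le\varepsilon$.

The map $f_i(x)=(\Lambda_ix-1)^+/N_i$ has Lipschitz constant $c_i/c_{i-1}$. It satisfies $u_i=f_i(L_i/\Lambda_i)$ and $\varepsilon_i=f_i(\varepsilon_{i-1})$. In particular $\Delta_1=0$. For $i+1<k$, given $\mathcal F_{i-1}$, the ratio $L_{i+1}/\Lambda_{i+1}$ has mean $u_i$ and variance

$$u_i(1-u_i)\frac{N_i}{N_i-1}\Big(\frac1{\Lambda_{i+1}}-\frac1{N_i}\Big)\le2u_i\Big(\frac1{\Lambda_{i+1}}-\frac1{\Lambda_i}\Big).$$

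Since $c_i\ge1$, this gives

$$\frac{\Delta_{i+1}}{c_{i+1}^2}\le\frac{\Delta_i}{c_i^2}+2\varepsilon\Big(\frac1{\Lambda_{i+1}}-\frac1{\Lambda_i}\Big),\qquad\text{and hence}\qquad \Delta_i\le\frac{2\varepsilon c_i^2}{\Lambda_i}.$$

Let $j$ be the least index below $k$ with $\varepsilon_j=0$, or $j=k-1$ if there is none. Then $\varepsilon_{j-1}>0$, so $c_{j-1}\le2$ and $c_j\le4$. Thus

$$\Delta_i\le\frac{32\varepsilon}{\Lambda_i}\quad(i\le j),\qquad \sum_{i\le j}\frac1{\Lambda_i}\le\log c_j\le\log4.$$

For $i\in I$ we have $N_i\ge2$, and

$$(u_i-\sqrt{\xi_i})^2\le u_i^2-\xi_i=\frac{u_i(1-u_i)}{N_i-1}\le\frac{3u_i}{\Lambda_i}.$$

Hence $E(\sqrt{\xi_i}-\varepsilon_i)^2\le70\varepsilon/\Lambda_i$ for $i\in I$ with $i\le j$.

If $i\in I$ and $i>j$, then $\varepsilon_i=\varepsilon_j=0$. Lemma 10(ii) then gives

$$E(\sqrt{\xi_i}-\varepsilon_i)^2=y_{i,2}\le y_{j,2}\le Eu_j^2=\Delta_j\le32\varepsilon/\Lambda_j.$$

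There are at most $\Lambda_j$ such indices. By the triangle inequality for the Euclidean norm,

$$E(\sqrt\Xi-\sqrt\Gamma)^2\le\sum_{i\in I}E(\sqrt{\xi_i}-\varepsilon_i)^2\le(70\log4+32)\varepsilon\le130\,\varepsilon.\qquad\square$$

*Proof of Theorem 8.* Only indices $i\in I$ contribute to (9), and all terms are nonnegative by Lemma 11(ii). By Lemma 11(iii), the terms with $s=2$ contribute at least $S/4$. By Lemmas 11(ii) and 10(iii), the whole sum is at most

$$\sum_{i\in I}\sum_{s\ge2}\frac2s\,\varepsilon^{s-2}y_{i,2}\le\frac S{1-\varepsilon}\le2S.$$

This proves (6).

Lemma 15 gives $S=E\Xi\le2\Gamma+260\varepsilon$. Together with (2) and (6), this yields the lower bound in (7). The function $x\mapsto e^{-x^2/80}$ has Lipschitz constant less than $1/10$, so Lemma 15 also gives

$$Ee^{-\Xi/80}\le e^{-\Gamma/80}+2\sqrt\varepsilon.$$

The upper bound in (7) now follows from Lemma 14. The assertions about total variation follow from (7) and (2). $\square$

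## References

1. Aldous, D.J.: Exchangeability and related topics. Lect. Notes Math., vol. 1117. Springer 1985
2. Diaconis, P., Freedman, D.: Finite exchangeable sequences. Ann. Probab. **8**, 745–764 (1980)
3. Gnedin, A.: Constrained exchangeable partitions. Discrete Math. Theor. Comput. Sci. Proc. **AG**, 391–398 (2006)
4. Gnedin, A.: Symmetries of random partitions. arXiv:2606.22533 (2026)
5. Grünwald, P., de Heide, R., Koolen, W.: Safe testing. J. R. Stat. Soc. Ser. B **86**, 1091–1128 (2024)
6. Grünwald, P., Lardy, T., Hao, Y., Bar-Lev, S.K., de Jong, M.: Optimal e-values for exponential families: the simple case. Preprint (2024)
7. Han, Y., Niles-Weed, J.: Elementary symmetric polynomial inequalities for centered vectors and matrices. arXiv:2607.23836 (2026)
8. Hardy, G.H., Littlewood, J.E., Pólya, G.: Inequalities, 2nd edn. Cambridge University Press 1952
9. Harremoës, P., Matúš, F.: Bounds on the information divergence for hypergeometric distributions. Kybernetika **56**, 1111–1132 (2020)
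10. Jacod, J., Shiryaev, A.N.: Limit theorems for stochastic processes, 2nd edn. Springer 2003
11. Johnson, O., Gavalakis, L., Kontoyiannis, I.: Relative entropy bounds for sampling with and without replacement. Preprint (2024)
12. Kingman, J.F.C.: The representation of partition structures. J. London Math. Soc. **18**, 374–380 (1978)
13. Lindsay, B.G.: The geometry of mixture likelihoods: a general theory. Ann. Stat. **11**, 86–94 (1983)
14. Pitman, J.: Exchangeable and partially exchangeable random partitions. Probab. Theory Relat. Fields **102**, 145–158 (1995)
15. Pitman, J., Yakubovich, Y.: An ergodic theorem for partially exchangeable random partitions. arXiv:1707.00313 (2017)
16. Stam, A.J.: Distance between sampling with and without replacement. Stat. Neerl. **32**, 81–91 (1978)
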